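\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\rep}{\mathbf{p}^{\mathrm{rep}}}
\newcommand{\loC}{\underline{\rho}^C}
\newcommand{\hiC}{\overline{\rho}^C}
\newcommand{\loD}{\underline{\rho}^D}
\newcommand{\hiD}{\overline{\rho}^D}

\title{\LARGE \bf A short proof of the existence theorem for
zero-determinant strategies in discounted multiplayer social dilemmas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A zero-determinant (ZD) strategy lets one player of a repeated game tie
the payoffs of the others to her own by a linear equation. For
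symmetric two-action social dilemmas with any number of players,
Govaert and Cao determined which equations a ZD strategy can enforce at
some discount factor below one. This paper gives a short,
self-contained proof of their theorem, for arbitrary real weights on
the co-players that sum to one. The discount factor and the initial
probability to cooperate are eliminated before any payoff is examined.
What remains is the requirement that one vector lie in the unit cube
without containing both a zero and a one, and the theorem follows with
no analysis of boundary cases. The same reduction also recovers their
threshold discount factors.
\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{hen} the members of a group meet repeatedly, each can
make her cooperation depend on the past conduct of the others. Press
and Dyson \cite{PD} discovered how much power this confers: in the
undiscounted prisoner's dilemma, a memory of one round suffices to
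impose a linear equation on the two payoffs. Their zero-determinant
(ZD) strategies were carried over to multiplayer social dilemmas in
\cite{HWTN}, to the discounted prisoner's dilemma in \cite{HTS}, and to
general action spaces in \cite{MH}. Minimum discount factors for two
players were computed in \cite{IM}. Govaert and Cao \cite{GC} treated
many players and discounting together. Their main theorem lists the
payoff relations that ZD strategies can enforce in a symmetric
two-action social dilemma at some discount factor $\delta\in(0,1)$.

Later work has addressed general games. Ueda \cite{U} showed that,
without discounting, a ZD strategy exists exactly when two actions give
opposite weak signs to a nonzero affine combination of the payoffs.
Dimou and McAvoy \cite{DM} characterized the constraints that
strategies of arbitrary memory can enforce under discounting, and gave
a formula for the minimum discount factor. Neither criterion is the
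theorem of \cite{GC}: the first concerns $\delta=1$, and the second
admits relations that no ZD strategy enforces
(Remark~\ref{rem:scope}).

The proof in \cite{GC} carries three unknowns through two-sided
inequalities: $\delta$, the initial probability to cooperate $p_0$, and
a scale factor $\phi$. It first establishes a separate proposition of
necessary conditions, then derives bounds on the baseline payoff, and
finally treats $p_0=1$ and $p_0=0$ to decide which bounds can be
attained. This takes about thirty numbered displays.

In this paper we remove $\delta$ and $p_0$ at the outset. Together they
do nothing more than select a proper subinterval of $[0,1]$, and a
finite subset of $[0,1]$ fits into such an interval unless it contains
both endpoints. After this reduction, one strict inequality yields the
sign of $\phi$, both bounds on the slope, and the strictness clause of
the theorem. The converse needs only a small $\phi$. The preliminary
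proposition, the boundary cases and the joint choice of three
parameters all disappear, and no outside result is used.

Several ingredients come from earlier work. The subinterval appears in
\cite[Eq.~(7)]{GC}, where it serves to prove monotonicity in $\delta$,
following \cite{HTS}. Reading off a sign condition and then scaling is
the undiscounted argument of \cite{HWTN,U}. Testing special action
profiles and minimizing over the weights are also steps in \cite{GC}.
Our contribution is to use the subinterval to eliminate both
parameters, which brings the discounted theorem down to essentially
the undiscounted argument. We claim a simpler proof, and no priority
for the existence conditions or the thresholds.

Section~\ref{sec:pre} fixes the model and Section~\ref{sec:zd} contains
the reduction. The main theorem is stated in Section~\ref{sec:exist}.
Sections~\ref{sec:thr} and~\ref{sec:app}, which are not needed for its
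proof, give the thresholds and an example. The proofs are collected in
Section~\ref{sec:proofs}, and Section~\ref{sec:final} closes the paper.

\section{Preliminaries}\label{sec:pre}
\subsection{Symmetric multiplayer games}
In every round, each of $n\geq2$ players cooperates ($C$) or defects
($D$). A player with $z$ cooperating co-players earns $a_z$ if she
cooperates and $b_z$ if she defects. We write $g^k_\sigma$ for the
payoff of player $k$ at the action profile $\sigma\in\{C,D\}^n$.

\begin{assumption}[Social dilemma \cite{HWTN,GC}]\label{ass}
The single-round payoffs satisfy
\begin{enumerate}
\item[a)] $a_{z+1}\geq a_z$ and $b_{z+1}\geq b_z$ for $0\leq z<n-1$;
\item[b)] $b_{z+1}>a_z$ for $0\leq z<n-1$;
\item[c)] $a_{n-1}>b_0$.
\end{enumerate}
\end{assumption}
Only b) and c) will be used.

\subsection{Strategies}
Fix a \emph{key player} $i$. Let $\cC$ and $\cD$ be the sets of
profiles in which she cooperates and defects, respectively. Under a
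\emph{memory-one strategy} she cooperates with probability $p_0$ in
round $0$, and with probability $p_\sigma$ after a round with profile
$\sigma$. The vector $\rep$, equal to $1$ on $\cC$ and $0$ on $\cD$,
describes repeating one's last action. If $\sigma^t$ is the profile in
round $t$, the discounted payoff of player $k$ is
$\pi^k=(1-\delta)\sum_{t\geq0}\delta^t\,\mathbb{E}\,g^k_{\sigma^t}$.

\section{ZD strategies with discounting}\label{sec:zd}
A \emph{payoff relation} consists of a slope $s\in\mathbb{R}$, a
baseline payoff $l\in\mathbb{R}$, and real weights $w_j$, $j\neq i$,
with $\sum_{j\neq i}w_j=1$. It stands for the equation
\begin{equation}\label{eq:rel}
\sum_{j\neq i}w_j\pi^j=s\pi^i+(1-s)l.
\end{equation}
The amount by which a single round violates this equation is
\begin{equation}\label{eq:f}
f_\sigma=\sum_{j\neq i}w_jg^j_\sigma-sg^i_\sigma-(1-s)l.
\end{equation}

\begin{definition}[Enforceable relations {\cite[Defs.~1, 2]{GC}}]
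\label{def}
A payoff relation is \emph{enforceable at} $\delta\in(0,1)$ if there
exist $\phi\in\mathbb{R}$ and $p_0\in[0,1]$ for which the numbers
$p_\sigma$ given by
\begin{equation}\label{eq:zd}
\delta p_\sigma=\rep_\sigma-\phi f_\sigma-(1-\delta)p_0
\end{equation}
all lie in $[0,1]$. The resulting memory-one strategy is called a
\emph{ZD strategy}.
\end{definition}

\begin{remark}
The terminology rests on the telescoping argument of \cite{A,HTS}. If
$x_t$ is the probability that $i$ cooperates in round $t$, then
\eqref{eq:zd} gives
$\phi\,\mathbb{E}f_{\sigma^t}=x_t-\delta x_{t+1}-(1-\delta)p_0$.
Multiplied by $\delta^t$ and summed, the right side becomes
$x_0-p_0=0$. We will see that $\phi>0$, so \eqref{eq:rel} holds
whatever the co-players do.
\end{remark}

The \emph{spread} of a vector is its largest entry minus its smallest
entry. The following observation is the whole reduction.

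\begin{lemma}[Discounting bounds the spread]\label{lem}
A payoff relation is enforceable at $\delta\in(0,1)$ if and only if,
for some $\phi\in\mathbb{R}$, the vector
\[
q=\rep-\phi f
\]
has entries in $[0,1]$ and spread at most $\delta$.
\end{lemma}

\begin{IEEEproof}
Equation \eqref{eq:zd} reads $q_\sigma=(1-\delta)p_0+\delta p_\sigma$.
So all $p_\sigma$ lie in $[0,1]$ exactly when all $q_\sigma$ lie in
\begin{equation}\label{eq:window}
[\,(1-\delta)p_0,\ (1-\delta)p_0+\delta\,].
\end{equation}
As $p_0$ runs through $[0,1]$, this runs through all closed
subintervals of $[0,1]$ of length $\delta$.
\end{IEEEproof}

In Markov chain terms, this is the two-action case of Doeblin's
splitting of a transition kernel into a constant part and a remainder
(see \cite{MT}). Since $q$ involves neither $\delta$ nor $p_0$, the
question of enforceability at \emph{some} $\delta\in(0,1)$ becomes the
following.

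\begin{problem}[The existence problem]
For which payoff relations can $\phi$ be chosen so that $q$ has entries
in $[0,1]$ and spread less than one?
\end{problem}

\section{Existence of ZD strategies}\label{sec:exist}
Let $\hat w_z$ be the sum of the $z$ smallest weights, with
$\hat w_0=0$, and put $a_{-1}=b_n=0$. For $s<1$ define
\begin{align*}
L&=\max_{0\leq z\leq n-1}
 \Big\{b_z-\frac{\hat w_z(b_z-a_{z-1})}{1-s}\Big\},\\
U&=\min_{0\leq z\leq n-1}
 \Big\{a_z+\frac{\hat w_{n-z-1}(b_{z+1}-a_z)}{1-s}\Big\}.
\end{align*}

\begin{theorem}[Govaert and Cao {\cite[Thm.~1]{GC}}]\label{thm:main}
Under Assumption~\ref{ass}, a payoff relation is enforceable at some
$\delta\in(0,1)$ if and only if
\[
-\frac1{n-1}<s<1\qquad\text{and}\qquad L\leq l\leq U,
\]
where at least one of the two bounds on $l$ is strict.
\end{theorem}

The proof is in Section~\ref{sec:mainproof}.

\begin{remark}\label{rem:scope}
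The theorem is specific to ZD strategies. For $n=2$ and
$(a_0,b_0,a_1,b_1)=(0,2,3,4)$, a player who always defects fixes the
sum of the two payoffs at $4$, a relation with the excluded slope
$s=-1$. Such unconditional strategies are studied in \cite{IM}.
\end{remark}

\section{Thresholds on discount factors}\label{sec:thr}
Lemma~\ref{lem} also identifies the threshold discount factor: it is
the least spread of a vector $q$ with entries in $[0,1]$. Let
$\loC,\hiC$ be the minimum and maximum of $f$ on $\cC$, and let
$\loD,\hiD$ be those of $-f$ on $\cD$. By \eqref{eq:entries} below,
these are the quantities in \cite[Eq.~(9)]{GC}. Put
\[
\gamma=\loC+\loD,\qquad R=\max\{\hiC-\loC,\ \hiD-\loD\}.
\]
Thus $\gamma$ is the gap between the values of $f$ on $\cC$ and on
$\cD$, and $R$ is the larger of the spreads of $f$ on these two sets.

\subsection{Free initial probability}
\begin{theorem}[Threshold]\label{thm:thr}
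Suppose Assumption~\ref{ass} and the conditions of
Theorem~\ref{thm:main} hold. Then $\gamma>0$, and the relation is
enforceable at $\delta\in(0,1)$ if and only if
\[
\delta\geq\delta_\tau:=\frac{R}{R+\gamma}.
\]
\end{theorem}

The counterpart for strategies of arbitrary memory is
\cite[Prop.~4]{DM}. Theorems~2 and~3 of \cite{GC} are contained in the
following special cases.

\begin{corollary}[Extortion and generosity]\label{cor}
In the setting of Theorem~\ref{thm:thr}, if $l=b_0$, then $p_0=0$ is
forced, $\loC>0=\loD$, and
\[
\delta_\tau=\max\Big\{\frac{\hiC-\loC}{\hiC},\
\frac{\hiD}{\hiD+\loC}\Big\}.
\]
If $l=a_{n-1}$, then $p_0=1$ is forced, and the other statements hold
with $C$ and $D$ exchanged.
\end{corollary}

\subsection{Prescribed initial probability}
\begin{theorem}[Threshold for given $p_0$]\label{thm:p0}
In the setting of Theorem~\ref{thm:thr}, the relation is enforceable at
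$\delta\in(0,1)$ with a given $p_0\in(0,1)$ if and only if $\loC>0$,
$\loD>0$ and
\[
\frac1{1-\delta}\geq\max\{p_0+u_0\hiC,\ 1-p_0+u_0\hiD\},
\]
where $u_0=\max\{(1-p_0)/\loC,\ p_0/\loD\}$.
\end{theorem}

Expanding the two maxima gives the four inequalities of
\cite[Thm.~4]{GC}. Equalizer strategies are the case $s=0$.

\section{Application to the public goods game}\label{sec:app}
Take equal weights, $a_z=rc(z+1)/n-c$ and $b_z=rcz/n$, where $c>0$ and
$1<r<n$. At a profile with $z$ cooperating co-players,
\[
f_\sigma=c\alpha\,\rep_\sigma-\frac{c\beta z}{n-1}-(1-s)l,
\]
with $\alpha=1-(1-s)(1-\frac rn)$ and $\beta=1-(1-s)(r-\frac rn)$.
Suppose $1-\frac{n}{r(n-1)}\leq s<1$, so that $\beta\geq0$ and
$s>-\frac1{n-1}$. Then $L=0$, $U=rc-c$, $R=c\beta$ and
$\gamma=c(\alpha-\beta)$. Every $l\in[0,rc-c]$ therefore has the
threshold $\beta/\alpha$. This agrees with the value computed in
\cite{GC} for extortionate and generous strategies.

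\section{Proofs of the main results}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}
\emph{The meaning of $L$ and $U$.} Consider a profile with $z$
cooperating co-players, and let $W$ be the total weight of the
co-players whose action differs from that of $i$. Since the weights sum
to one, \eqref{eq:f} becomes
\begin{equation}\label{eq:entries}
f_\sigma=\begin{cases}
(1-s)(a_z-l)+W(b_{z+1}-a_z),&\sigma\in\cC,\\
(1-s)(b_z-l)-W(b_z-a_{z-1}),&\sigma\in\cD.
\end{cases}
\end{equation}
For given $z$, the least $W$ is $\hat w_{n-z-1}$ in the first line and
$\hat w_z$ in the second. The difference that multiplies $W$ is
positive by Assumption~\ref{ass}b, unless all players act alike, and
then $W=0$. Hence, for $s<1$,
\begin{equation}\label{eq:LU}
\begin{aligned}
\min\nolimits_{\cC}f&=(1-s)(U-l),\\
\max\nolimits_{\cD}f&=(1-s)(L-l).
\end{aligned}
\end{equation}

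\emph{Sufficiency.} By \eqref{eq:LU}, the conditions give $f\geq0$ on
$\cC$ and $f\leq0$ on $\cD$, and on at least one of these sets $f$ has
no zero. Choose $\phi>0$ with $\phi|f_\sigma|<1$ for all $\sigma$. Then
$q$ has entries in $[0,1]$. It equals $1$ only at zeros of $f$ in
$\cC$, and $0$ only at zeros of $f$ in $\cD$. So its spread is less
than one, and Lemma~\ref{lem} applies.

\emph{Necessity.} Take $\phi$ and $q$ from Lemma~\ref{lem}. For all
$\sigma\in\cC$ and $\sigma'\in\cD$,
\begin{equation}\label{eq:sep}
\phi(f_\sigma-f_{\sigma'})=1-(q_\sigma-q_{\sigma'})>0.
\end{equation}
Passing from full defection to full cooperation adds $a_{n-1}-b_0$ to
every payoff, so by \eqref{eq:f} it adds $(1-s)(a_{n-1}-b_0)$ to $f$.
Passing from ``only $j$ cooperates'' to ``only $i$ cooperates'' just
exchanges the payoffs of $i$ and $j$, so it adds $(s+w_j)(b_1-a_0)$ to
$f$. Apply \eqref{eq:sep} to these pairs, use Assumption~\ref{ass}b
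and~c, and average over $j$:
\[
\phi(1-s)>0,\qquad \phi\Big(s+\frac1{n-1}\Big)>0.
\]
Their sum shows that $\phi>0$, and so $-\frac1{n-1}<s<1$. Now
$0\leq q\leq1$ gives $\max_{\cD}f\leq0\leq\min_{\cC}f$, and these two
extrema differ by \eqref{eq:sep}. By \eqref{eq:LU}, this says
$L\leq l\leq U$ and $L\neq U$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:thr} and Corollary~\ref{cor}}
The previous proof shows that $\loC,\loD\geq0$, that $\gamma>0$, and
that only $\phi>0$ can occur. For $\phi>0$, the largest entry of $q$ on
$\cC$ is $q^+=1-\phi\loC\leq1$, and the smallest on $\cD$ is
$q^-=\phi\loD\geq0$.

If the relation is enforceable at $\delta$, Lemma~\ref{lem} gives
$\delta\geq q^+-q^-=1-\phi\gamma$ and $\delta\geq\phi R$. Hence
$\delta(R+\gamma)\geq(1-\phi\gamma)R+\phi R\gamma=R$. Conversely, take
$\phi=1/(R+\gamma)$, so that $q^+-q^-=\phi R=\delta_\tau$. The entries
on $\cC$ are at most $\phi R$ below $q^+$, and those on $\cD$ are at
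most $\phi R$ above $q^-$. All of them therefore lie in $[q^-,q^+]$,
and Lemma~\ref{lem} applies whenever $\delta\geq\delta_\tau$.

If $l=b_0$, then $f$ and $q$ vanish at full defection. Thus $\loD=0$,
$\gamma=\loC$, and \eqref{eq:window} forces $p_0=0$. The formula
follows because $R/(R+\gamma)$ increases with $R$. If $l=a_{n-1}$,
argue in the same way at full cooperation, where $f=0$ and
$q=1$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:p0}}
Write $\phi=(1-\delta)u$ with $u>0$. The entries of $q$ lie in
\eqref{eq:window} if and only if
\begin{align*}
u\loC&\geq1-p_0,& p_0+u\hiC&\leq\tfrac1{1-\delta},\\
u\loD&\geq p_0,& 1-p_0+u\hiD&\leq\tfrac1{1-\delta}.
\end{align*}
The left column says that $\loC,\loD>0$ and $u\geq u_0$. The right
column holds for some $u\geq u_0$ exactly when it holds for
$u=u_0$.\hfill$\blacksquare$

\section{Final remarks}\label{sec:final}
For a player with two actions, discounting adds one requirement to the
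undiscounted theory: the entries of the undiscounted ZD strategy $q$
may differ by at most $\delta$. This accounts for every strict
inequality in Theorem~\ref{thm:main}. For example, when $s=1$ the
vector $q$ equals $1$ at full cooperation and $0$ at full defection,
which is why fair ZD strategies do not survive discounting.
Lemma~\ref{lem} uses neither symmetry nor Assumption~\ref{ass}, so it
is available in any finite game in which the key player has two
actions.

\begin{thebibliography}{10}
\bibitem{A} E.~Akin. The iterated prisoner's dilemma: good strategies
and their dynamics. In \emph{Ergodic Theory, Advances in Dynamical
Systems}, pages 77--107. De Gruyter, 2016.

\bibitem{DM} N.~Dimou and A.~McAvoy. Expectation-enforcing strategies
for repeated games. arXiv:2511.19828, 2025.

\bibitem{GC} A.~Govaert and M.~Cao. Zero-determinant strategies in
repeated multiplayer social dilemmas with discounted payoffs.
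\emph{IEEE Trans. Automat. Control}, 66:4575--4588, 2021. Numbering
follows arXiv:1910.07858.

\bibitem{HTS} C.~Hilbe, A.~Traulsen, and K.~Sigmund. Partners or
rivals? Strategies for the iterated prisoner's dilemma. \emph{Games
Econ. Behav.}, 92:41--52, 2015.

\bibitem{HWTN} C.~Hilbe, B.~Wu, A.~Traulsen, and M.~A. Nowak.
Cooperation and control in multiplayer social dilemmas. \emph{Proc.
Natl. Acad. Sci. USA}, 111:16425--16430, 2014.

\bibitem{IM} G.~Ichinose and N.~Masuda. Zero-determinant strategies in
finitely repeated games. \emph{J. Theor. Biol.}, 438:61--77, 2018.

\bibitem{MH} A.~McAvoy and C.~Hauert. Autocratic strategies for
iterated games with arbitrary action spaces. \emph{Proc. Natl. Acad.
Sci. USA}, 113:3573--3578, 2016.

\bibitem{MT} S.~Meyn and R.~L. Tweedie. \emph{Markov Chains and
Stochastic Stability}. Cambridge University Press, 2nd edition, 2009.

\bibitem{PD} W.~H. Press and F.~J. Dyson. Iterated prisoner's dilemma
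contains strategies that dominate any evolutionary opponent.
\emph{Proc. Natl. Acad. Sci. USA}, 109:10409--10413, 2012.

\bibitem{U} M.~Ueda. Necessary and sufficient condition for the
existence of zero-determinant strategies in repeated games.
arXiv:2205.14799, 2022.
\end{thebibliography}

\end{document}
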